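\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathrm{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\DeclareMathOperator{\grad}{grad}

\begin{document}

\title{A Short Convergence Proof for Riemannian Federated Learning\\ with Gradient Streams}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RFedAGS is a federated learning algorithm on Riemannian manifolds that allows several local steps, heterogeneous data and partial participation. Huang, Huang, Jawanpuria and Mishra proved that it converges globally and obtained rates for decaying and fixed step sizes. This paper gives a short proof of these results. A triangle inequality for retraction steps shows that each gradient stream is a slightly biased estimate of a local gradient at the server's point. It then suffices to compute the mean and variance of a sum of independent vectors. The proof uses neither second derivatives of the retraction nor a uniform bound on sample gradients. It recovers the original explicit bounds for every fixed global step size. One constant depends on that step size, and an example shows that it must.
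\end{abstract}

\section{Introduction}\label{sec1}

In federated learning, $N$ agents train a common model by running stochastic gradient descent (SGD) on their own data and reporting periodically to a server~\cite{MMR17}. When the model lies on a Riemannian manifold $\M$, the problem is
\begin{equation}\label{prob}
\min_{x\in\M}F(x):=\frac1N\sum_{j=1}^Nf_j(x),\qquad f_j(x)=\E_{\xi\sim\mathcal D_j}[f_j(x;\xi)],
\end{equation}
where the distributions $\mathcal D_j$ may differ. Points of $\M$ cannot be averaged linearly. In the algorithm RFedAGS of Huang et al.~\cite{HHJM24}, each agent therefore transports its local gradients to the tangent space at the server's point and reports their sum, called a gradient stream.

The main result of~\cite{HHJM24} is the global convergence of RFedAGS (Theorem~3.1 there), with four quantitative forms (Theorems~3.2--3.5). This paper reproves all five.

\paragraph{Related works.}
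Li and Ma~\cite{LM22} introduced Riemannian federated methods that average local iterates. Pautrel et al.~\cite{PBG26} recently analyzed a projection-based method of this kind on compact submanifolds. In Euclidean space, Wang and Ji~\cite{WJ24} treated unknown participation probabilities using weights computed from earlier rounds. For RFedAGS on a general manifold, the only proof we know is the original one. Table~\ref{tab} compares it with ours.

The tools used below have precedents. The descent inequality in terms of bias and variance is that of Ajalloeian and Stich~\cite[Lemma~2]{AS20}; see~\cite{DJM20} for biased stochastic approximation on manifolds. Bounding local drift by a sum of step lengths is standard in Euclidean space~\cite{Sti19}, as is treating local noise as a martingale~\cite{KKM20}. Huang, Absil and Gallivan~\cite{HAG15} compare retraction steps with distances locally, and Han and Gao~\cite{HG20} use such a comparison to simplify the analysis of Riemannian SVRG. Our Lemma~\ref{lem:tri} is a version of this idea for steps of any length. The passage from a descent inequality to rates follows~\cite[Section~4]{BCN18}, as it does in~\cite{HHJM24}. We prove everything we need from these sources.

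\begin{table}[ht]
\centering
\caption{The two proofs of the descent inequality for RFedAGS.}\label{tab}
\small
\begin{tabular}{p{2.7cm}p{7.2cm}p{5cm}}
\toprule
 & \cite[Lemmas D.1--D.5]{HHJM24} & This paper\\
\midrule
Agent drift & Taylor expansion of $\R_y^{-1}\circ\R_x$ at each local step, with Jacobian and Hessian bounds & Triangle inequality\\
Randomness & Two expansions over agents, steps and samples, with a common term to be canceled & One stream, then a sum of $N$ independent vectors\\
Retraction & Two derivatives & One derivative\\
Sample gradients & Uniformly bounded & Bounded variance\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Challenges.}
Curvature, local steps, sampling noise and random participation all enter the same update, and the original proof carries them together through its estimates. They can be separated. Given the past, the first three act within a single agent, and different agents are independent. The server's step can thus be analyzed from three numbers per stream: its bias, its variance and its second moment.

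\paragraph{Contributions.}
\begin{enumerate}
\item We derive the descent inequality behind all five theorems from this separation. The only geometric tool is the inverse function theorem, applied at zero tangent vectors.
\item We recover the explicit bounds of~\cite{HHJM24} (Remark~\ref{rem:compare}). Our estimate includes a correlation between local steps that the original proof omits. Because of it, the constants cannot all be independent of the global step size (Appendix~\ref{app:const}).
\end{enumerate}

\paragraph{Notations.}
We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Riemannian metric and norm, $\R$ for the retraction, and $\T_{y\to x}$ for the vector transport from $\mathrm T_y\M$ to $\mathrm T_x\M$; see Appendix~\ref{app:prelim}. The point $x^*$ is a minimizer of~\eqref{prob}, and $\Theta=F(x_1)-F(x^*)$. Expectation given the rounds before round $t$ is $\E_t$. For a random vector $X$ in a tangent space determined by those rounds, $\Var_tX=\E_t\|X-\E_tX\|^2$.

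\section{RFedAGS as a Biased Stochastic Gradient Method}\label{sec2}

The inputs are a point $x_1$, a number $K$ of local steps, local step sizes $\alpha_t>0$, batch sizes $B_t\ge1$ and a global step size $\varpi>0$.

\paragraph{Gradient streams.}
In round $t$, agent $j$ starts at $x_{t,0}^j=x_t$ and computes
\begin{equation}\label{local}
x_{t,k+1}^j=\R_{x_{t,k}^j}(-\alpha_t\eta_{t,k}^j),\qquad
s_t^j=\frac1K\sum_{k=0}^{K-1}\T_{x_{t,k}^j\to x_t}\,\eta_{t,k}^j .
\end{equation}
Here $\eta_{t,k}^j$ is the average of $\grad f_j(x_{t,k}^j;\xi)$ over a fresh, independent mini-batch of size $B_t$. Thus $s_t^j$ is the gradient stream divided by $K$.

\paragraph{Partial participation.}
Let $I_t^j=1$ if agent $j$ reports in round $t$, and $I_t^j=0$ otherwise.

\begin{assumption}\label{a0}
The indicators $I_t^j$ are independent of one another and of the mini-batches, and $\mathbb P\{I_t^j=1\}=p_j>0$.
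\end{assumption}

The server holds an estimate $q_t^j$ of $p_j$ and sets\footnote{The pseudocode of~\cite{HHJM24} has a factor $\alpha_t$ in both the stream and the aggregation. The analysis there applies it once, as we do.}
\begin{equation}\label{server}
x_{t+1}=\R_{x_t}(-h_tv_t),\qquad h_t=\varpi K\alpha_t,\qquad
v_t=\frac1N\sum_{j=1}^N\frac{I_t^j}{q_t^j}\,s_t^j .
\end{equation}
A round is therefore one Riemannian SGD step with step size $h_t$, in which $v_t$ estimates $\grad F(x_t)$. As in the calculations of~\cite{HHJM24}, the $q_t^j$ are determined by the rounds before $t$. Appendix~\ref{app:ass} shows that global convergence does not depend on this convention.

\section{Convergence Analysis}\label{sec3}

Assumptions and theorems are numbered as in~\cite{HHJM24}. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Assumptions}

The following are the assumptions of~\cite{HHJM24}, with some unused parts dropped. They and Assumption~\ref{a0} are in force throughout.

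\begin{assumption}\label{a1}
The retraction is $C^1$ on the tangent bundle. The vector transport is continuous and has operator norm at most $\Upsilon$.
\end{assumption}

\begin{assumption}\label{a2}
The point $x^*$ and all iterates $x_{t,k}^j$, $0\le k<K$, lie in a $W$-totally retractive set $\W$, which is contained in a compact set $\mathcal X$.
\end{assumption}

For $x,y\in\W$ put $\rho(x,y)=\max\{\|\R_x^{-1}(y)\|,\|\R_y^{-1}(x)\|\}$. Then $\rho(x,y)<W$.

\begin{assumption}\label{a3}
The functions $f_j$ and $f_j(\cdot;\xi)$ are $C^1$ on $\W$.
\end{assumption}

\begin{assumption}\label{a4}
There is $L_f>0$ with $\|\T_{y\to x}\grad f_j(y)-\grad f_j(x)\|\le L_f\,\rho(x,y)$ for all $j$ and all $x,y\in\W$.
\end{assumption}

\begin{assumption}\label{a5}
There is $L_g>0$ such that, whenever $x$ and $\R_x(\eta)$ lie in $\W$,
\begin{equation}\label{smooth}
F(\R_x(\eta))\le F(x)+\langle\grad F(x),\eta\rangle+\tfrac{L_g}{2}\|\eta\|^2 .
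\end{equation}
\end{assumption}

\begin{assumption}\label{a6}
A mini-batch gradient of $f_j$ at $x$ has mean $\grad f_j(x)$.
\end{assumption}

\begin{assumption}\label{a7}
A mini-batch gradient with batch size $B$ has variance at most $\sigma_L^2/B$.
\end{assumption}

\begin{assumption}\label{a8}
There are $q_{\min}>0$ and $G\ge0$ with $q_t^j\ge q_{\min}$ and $|1/q_t^j-1/p_j|\le\sqrt{G\alpha_t}$ for all $t$ and $j$.
\end{assumption}

Fix $P>0$ such that every mini-batch gradient at a point of $\W$ has second moment at most $P^2$. Such a $P$ exists, because the variance is at most $\sigma_L^2$ and Assumption~\ref{a4} gives
\[
\|\grad f_j(x)\|\le\Upsilon\|\grad f_j(x_1)\|+L_fW\qquad(x\in\W).
\]
By Jensen's inequality, $\|\grad f_j\|\le P$ on $\W$. The uniform bound on sample gradients called $P$ in~\cite{HHJM24} is one admissible choice.

\subsection{Convergence properties}

The participation constants are those of~\cite{HHJM24}, with suprema over all rounds and outcomes:
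\[
\delta_1^2=\sup\frac1N\sum_j\frac{p_j^2}{(q_t^j)^2},\quad
\delta_2^2=\frac1N\sum_jp_j^2,\quad
\delta_3^2=\sup\sum_j\frac{p_j}{(Nq_t^j)^2},\quad
\delta_4^2=\sup\sum_j\frac{p_j(1-p_j)}{(Nq_t^j)^2}.
\]
Let $C$ be the geometric constant of Lemma~\ref{lem:tri}, and put
\begin{align*}
c&=(2K-1)(K-1)L_f^2\delta_1^2P^2, &
J^2&=2C^2+\frac{3\varpi CL_g\Upsilon\sigma_L}{L_fP},\\
V(B)&=\Upsilon^2\Big(\frac{\delta_3^2\sigma_L^2}{KB}+2P^2\delta_4^2\Big), &
Q(\alpha,B)&=\frac{cJ^2\alpha}{6}+GP^2\delta_2^2+\frac{\varpi KL_gV(B)}{2}.
\end{align*}
The first three theorems concern decaying step sizes.

\begin{theorem}\label{th1}
If $\sum_t\alpha_t=\infty$ and $\sum_t\alpha_t^2<\infty$, then $\liminf_{t\to\infty}\E\|\grad F(x_t)\|^2=0$.
\end{theorem}

\begin{theorem}\label{th2}
Let $\alpha_t=\alpha_0/(\beta+t)^p$ with $\alpha_0,\beta>0$, $p\in(1/2,1]$ and $h_1L_g\le1$. With $A_T=\sum_{t=1}^T\alpha_t$,
\[
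\frac1{A_T}\sum_{t=1}^T\alpha_t\E\|\grad F(x_t)\|^2=
\begin{cases}
\mathcal O\big(1/\ln(\beta+T)\big),&p=1,\\
\mathcal O\big((\beta+T)^{p-1}\big),&p<1.
\end{cases}
\]
\end{theorem}

We say that $F$ satisfies the Riemannian Polyak--{\L}ojasiewicz (RPL) condition with constant $\mu>0$ if $2\mu(F(x)-F(x^*))\le\|\grad F(x)\|^2$ on $\W$. The original proof of the next theorem also applies~\eqref{smooth} to the step $\eta=-\grad F(x)/L_g$. We make this tacit hypothesis explicit and use it nowhere else.

\begin{theorem}\label{th3}
Suppose that the RPL condition holds and that~\eqref{smooth} is valid for $x\in\W$ and $\eta=-\grad F(x)/L_g$. Let $B_t\ge B_{\rm low}$ and $\alpha_t=\beta/(\gamma+t)$, where $\gamma>0$, $\beta\mu\varpi K>1$ and $h_1L_g\le1$. Then
\[
\E F(x_t)-F(x^*)\le\frac{\nu}{\gamma+t},\qquad
\E\|\grad F(x_t)\|^2\le\frac{2L_g\nu}{\gamma+t},
\]
where $\nu=\max\big\{\varpi K\beta^2Q(\alpha_1,B_{\rm low})/(\beta\mu\varpi K-1),\ (\gamma+1)\Theta\big\}$.
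\end{theorem}

In the last two theorems, $\alpha_t=\alpha$ is fixed and $h=\varpi K\alpha$.

\begin{theorem}\label{th4}
Let $B_t=B$ and $V=V(B)$.
\begin{enumerate}
\item If $hL_g\le1$, then
\[
\frac1T\sum_{t=1}^T\E\|\grad F(x_t)\|^2\le\frac{2\Theta}{hT}+2\alpha Q(\alpha,B).
\]
\item If $G=0$, $h=\sqrt{\Theta/(L_gVT)}$ and
$T\ge\max\Big\{\dfrac{L_g\Theta}{V},\ \dfrac{\Theta c^2J^4}{9\varpi^4K^4L_g^3V^3}\Big\}$, then
\[
\frac1T\sum_{t=1}^T\E\|\grad F(x_t)\|^2\le4\sqrt{\frac{L_g\Theta V}{T}}
=4\Upsilon\sqrt{L_g\Theta\Big(\frac{\delta_3^2\sigma_L^2}{KTB}+\frac{2P^2\delta_4^2}{T}\Big)} .
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th5}
If the RPL condition holds, $B_t\ge B_{\rm low}$ and $h\le\min\{1/L_g,1/\mu\}$, then
\[
\E F(x_T)-F(x^*)\le(1-\mu h)^{T-1}\Theta+\frac{\alpha}{\mu}Q(\alpha,B_{\rm low}).
\]
\end{theorem}

\begin{remark}\label{rem:compare}
Theorems~\ref{th1} and~\ref{th2} have exactly the conclusions stated in~\cite{HHJM24}. The other three are stated there with two unspecified constants, which we denote by $\bar J$ and $H$. The function $Q$ there is ours with $\bar J^2+\alpha^2P^2H^2$ in place of $J^2$. In Theorem~\ref{th4}, the first threshold on $T$ is the same, and the second is at least $\Theta c^2\bar J^4/(9\varpi^2K^4L_g^3V^3)$. Hence the original formulas all follow from ours with $\bar J=J\max\{1,\varpi^{-1/2}\}$ and any $H\ge0$. This $\bar J$ is independent of $K$, $T$, the local step sizes and the batch sizes. It depends on $\varpi$, and Appendix~\ref{app:const} shows that the original formulas fail if the constants are required to be independent of $\varpi$.
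\end{remark}

\section{Conclusions}

RFedAGS converges because it is Riemannian SGD with bounded variance and squared bias $\mathcal O(\alpha_t)$. Beyond the smoothness assumptions, the geometry enters these estimates through a single triangle inequality. The server's part of the argument uses only independence and three moment bounds. It therefore applies to any local procedure for which those bounds can be checked.

\appendix

\section{Preliminaries on Riemannian optimization}\label{app:prelim}

We use the terminology of~\cite{AMS08}. A retraction is a map $\R:\mathrm T\M\to\M$ whose restriction $\R_x$ to $\mathrm T_x\M$ satisfies $\R_x(0)=x$ and $\mathrm D\R_x(0)=\mathrm{id}$. It is smooth by definition in~\cite{HHJM24}, but $C^1$ suffices here. A vector transport assigns to each $\eta\in\mathrm T_y\M$ a linear map $\T_\eta:\mathrm T_y\M\to\mathrm T_{\R_y(\eta)}\M$, with $\T_0=\mathrm{id}$.

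A set $\W$ is $W$-totally retractive if, for each $y\in\W$, the map $\R_y$ sends the ball $\{\|\eta\|<W\}$ diffeomorphically onto a set containing $\W$. For $x,y\in\W$, the vector $\R_y^{-1}(x)$ is the unique preimage of $x$ in this ball, and $\T_{y\to x}=\T_{\R_y^{-1}(x)}$.

\section{Additional Discussions}

The proofs in Appendix~\ref{app:proofs} do not depend on this section.

\subsection{Discussions for Assumptions}\label{app:ass}

The estimator proposed in~\cite{HHJM24} is the frequency $q_t^j=\frac1t\sum_{i\le t}I_i^j$. Its value matters only when $I_t^j=1$, and it then equals $\frac1t(1+\sum_{i<t}I_i^j)$. So it fits the convention that $q_t^j$ is determined before round $t$.

Suppose instead that $q_t^j$ satisfies Assumption~\ref{a8} but depends arbitrarily on round $t$. Let $v_t^\circ$ be $v_t$ with $p_j$ in place of $q_t^j$. Then $\|v_t-v_t^\circ\|\le\sqrt{G\alpha_t}\,\frac1N\sum_j\|s_t^j\|$, so Lemma~\ref{lem:stream} gives $\E_t\|v_t-v_t^\circ\|^2\le G\alpha_t\Upsilon^2P^2$. Applying~\eqref{bias} and~\eqref{var} to $v_t^\circ$ shows that $v_t$ still has squared bias $\mathcal O(\alpha_t)$ and bounded variance. By~\eqref{sgd}, Lemma~\ref{lem:descent} holds with a larger constant in place of $Q$. Theorems~\ref{th1} and~\ref{th2} are thus unchanged.

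\subsection{Discussions for Constants}\label{app:const}

The fourth equality in the proof of~\cite[Lemma~D.4]{HHJM24} treats the sampling noise in a round as orthogonal to the exact local gradients in that round. However, later local iterates depend on earlier noise. The following example shows the effect.

Take $\M=\mathbb R^2$ with $\R_x(u)=x+u$ and the identity transport. Let $N=K=2$, $B=1$, $p_j=q_t^j=1$, and
\[
f_j(x;\xi)=\tfrac12x^{T}A_jx+\xi\,e_j^{T}x,\qquad A_1=\mathrm{diag}(-1,3),\quad A_2=\mathrm{diag}(3,-1),
\]
where $\xi$ is a uniform random sign. Then $F(x)=\frac12\|x\|^2$, $L_g=\mu=\sigma_L=\Upsilon=1$, $G=\delta_4=0$ and $\delta_3^2=\frac12$. Choose $x_1=0$, $\alpha\le\frac1{10}$ and $\varpi=1/(2\alpha)$, so that $h=1$. Equations~\eqref{local} and~\eqref{server} give
\[
x_{t+1}=\frac{5\alpha}{2}x_t-\frac14\sum_{j=1}^2\big((1+\alpha)\xi_{t,0}^j+\xi_{t,1}^j\big)e_j .
\]
By induction $\|x_t\|\le1$, and all local iterates lie in the open disc $\W$ of radius $2$. The assumptions therefore hold with constants independent of $\alpha$.

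Now $\E F(x_2)=((1+\alpha)^2+1)/16\ge\frac18+\frac\alpha8$. If $P$, $\bar J$ and $H$ were independent of the step sizes, Theorem~3.5 of~\cite{HHJM24} would give $\E F(x_2)\le\frac18+\mathcal O(\alpha^2)$, which is false for small $\alpha$.

Uniformity in $\varpi$ costs only a factor of two. Using $(\tau+D)^2\le2\tau^2+2D^2$ in~\eqref{var} shows that our theorems also hold with $J^2=2C^2$ and with $2\sigma_L^2$ in place of $\sigma_L^2$.

\section{Proofs of Theorems in Section~\ref{sec3}}\label{app:proofs}

\subsection{Supporting lemmas}

The first lemma is a triangle inequality for retraction steps.

\begin{lemma}\label{lem:tri}
There is a constant $C$, depending only on $\M$, $\R$, $\mathcal X$ and $W$, with the following property. If $y_{i+1}=\R_{y_i}(u_i)$ for $0\le i<k$ and $y_0,y_k\in\W$, then $\rho(y_0,y_k)\le C\ell$, where $\ell=\sum_{i<k}\|u_i\|$.
\end{lemma}

\begin{proof}
Work in a chart centered at a point $z\in\mathcal X$, with Euclidean norm $|\cdot|$. The $C^1$ map $(y,u)\mapsto(y,\R_y(u))$ sends $(y,0)$ to $(y,y)$. Its derivative at $(z,0)$ is invertible because $\mathrm D\R_z(0)=\mathrm{id}$. By the inverse function theorem, it is a bi-Lipschitz bijection between neighborhoods of $(z,0)$ and $(z,z)$. Coordinate and Riemannian norms are uniformly equivalent near $z$. Hence there are $a,r>0$ with $ar\le W$ such that, for $|x|,|y|<2r$,
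\begin{itemize}
\item[(i)] $|\R_y(u)-y|\le a\|u\|$ whenever $\|u\|<r/a$;
\item[(ii)] $x=\R_y(\eta)$ for some $\eta$ with $\|\eta\|\le a|x-y|$.
\end{itemize}
Suppose that $|y_0|<r$. If $\ell<r/a$, then (i) and induction give $|y_i-y_0|\le a\sum_{m<i}\|u_m\|<r$ for all $i\le k$. By (ii), each of $y_0,y_k$ is reached from the other by a vector of norm at most $a^2\ell<W$. These vectors are the inverse retractions, so $\rho(y_0,y_k)\le a^2\ell$. If $\ell\ge r/a$, then $\rho(y_0,y_k)<W\le(aW/r)\ell$. Finitely many of the sets $\{|y|<r\}$ cover $\mathcal X$, and we take the largest of the resulting constants.
\end{proof}

Now fix a round $t$ and drop the index $t$ from $x_t,\alpha_t,h_t,B_t,v_t,s_t^j,I_t^j,q_t^j$. Put
\[
g^j=\grad f_j(x),\qquad g=\grad F(x),\qquad
D=\tfrac12(K-1)L_fCP\alpha,\qquad \tau=\frac{\Upsilon\sigma_L}{\sqrt{KB}} .
\]
The second lemma concerns a single agent.

\begin{lemma}\label{lem:stream}
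For each $j$,
\[
\E_t\|s^j\|^2\le\Upsilon^2P^2,\qquad \|\E_ts^j-g^j\|\le D,\qquad \Var_t\,s^j\le(\tau+D)^2 .
\]
\end{lemma}

\begin{proof}
Write $\|X\|_{L^2}=(\E_t\|X\|^2)^{1/2}$, $y_k=x_{t,k}^j$, $\eta_k=\eta_{t,k}^j$ and $\T_k=\T_{y_k\to x}$. Since $\|\eta_k\|_{L^2}\le P$, Minkowski's inequality gives $\|s^j\|_{L^2}\le\Upsilon P$. Next, $s^j-g^j=m+d$, where
\[
m=\frac1K\sum_{k=0}^{K-1}\T_k\big(\eta_k-\grad f_j(y_k)\big),\qquad
d=\frac1K\sum_{k=0}^{K-1}\big(\T_k\grad f_j(y_k)-g^j\big).
\]
The linear map $\T_k$ is determined before the $k$th mini-batch is drawn. So the $K$ summands of $m$ are martingale differences in $\mathrm T_x\M$, each with second moment at most $\Upsilon^2\sigma_L^2/B$. Thus $\E_tm=0$ and $\|m\|_{L^2}\le\tau$.

By Assumption~\ref{a4} and Lemma~\ref{lem:tri}, the $k$th summand of $d$ has norm at most $L_fC\alpha\sum_{i<k}\|\eta_i\|$, and hence $L^2$ norm at most $kL_fCP\alpha$. Averaging over $k$ gives $\|d\|_{L^2}\le D$. Therefore $\|\E_ts^j-g^j\|=\|\E_td\|\le D$ and $\Var_t\,s^j\le\|m+d\|_{L^2}^2\le(\tau+D)^2$.
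\end{proof}

The third lemma concerns the server, and no local iterate appears in its proof.

\begin{lemma}\label{lem:descent}
If $hL_g\le1$, then $\E_tF(x_{t+1})\le F(x)-\frac h2\|g\|^2+h\alpha Q(\alpha,B)$.
\end{lemma}

\begin{proof}
Let $\bar v=\E_tv$. By~\eqref{smooth} and $hL_g\le1$,
\begin{align}
\E_tF(x_{t+1})-F(x)&\le-h\langle g,\bar v\rangle+\frac h2\|\bar v\|^2+\frac{L_gh^2}{2}\Var_t\,v\notag\\
&=-\frac h2\|g\|^2+\frac h2\Big(\|\bar v-g\|^2+L_gh\,\Var_t\,v\Big).\label{sgd}
\end{align}
Given the past, the $2N$ variables $I^j,s^j$ are independent. Lemma~\ref{lem:stream}, Assumption~\ref{a8} and the Cauchy--Schwarz inequality give
\begin{equation}\label{bias}
\|\bar v-g\|=\bigg\|\frac1N\sum_j\frac{p_j}{q^j}(\E_ts^j-g^j)+\frac1N\sum_jp_j\Big(\frac1{q^j}-\frac1{p_j}\Big)g^j\bigg\|
\le\delta_1D+\delta_2P\sqrt{G\alpha}.
\end{equation}
Variances add over $j$, and $\Var_t(I^js^j)=p_j\E_t\|s^j\|^2-p_j^2\|\E_ts^j\|^2$. Hence
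\begin{equation}\label{var}
\Var_t\,v=\sum_j\frac{p_j(1-p_j)\,\E_t\|s^j\|^2+p_j^2\,\Var_t\,s^j}{(Nq^j)^2}
\le\delta_4^2\Upsilon^2P^2+\frac{\delta_1^2}{N}(\tau+D)^2 .
\end{equation}
So the bracket in~\eqref{sgd} is $\mathcal O(\alpha)$, which is all that Theorems~\ref{th1} and~\ref{th2} need.

It remains to match the constant $Q$. Since $\delta_1^2/N\le\delta_3^2$ and $hL_g\le1$, the bracket is at most
\[
\delta_1^2\big(3D^2+2L_gh\tau D\big)+2\alpha GP^2\delta_2^2+L_ghV(B).
\]
Using $2(K-1)\le2K-1$, $K\le2K-1$ and $\tau\le\Upsilon\sigma_L$, we bound the first term by
\[
c\alpha^2\Big(\frac{3C^2}{8}+\frac{\varpi CL_g\Upsilon\sigma_L}{L_fP}\Big)\le\frac{cJ^2\alpha^2}{3}.
\]
The bracket is therefore at most $2\alpha Q(\alpha,B)$.
\end{proof}

Put $\Delta_t=\E F(x_t)-F(x^*)\ge0$. This is finite, since~\eqref{smooth} gives $F\le F(x_1)+PW+L_gW^2/2$ on $\W$. Suppose that $h_tL_g\le1$ for $t\ge t_0$. Taking expectations in Lemma~\ref{lem:descent} and summing gives
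\begin{equation}\label{sum}
\sum_{t=t_0}^T\alpha_t\E\|\grad F(x_t)\|^2\le\frac{2\Delta_{t_0}}{\varpi K}+2\sum_{t=t_0}^T\alpha_t^2Q(\alpha_t,B_t).
\end{equation}
Under the RPL condition, the same lemma gives, for $t\ge t_0$,
\begin{equation}\label{rec}
\Delta_{t+1}\le(1-\mu h_t)\Delta_t+h_t\alpha_tQ(\alpha_t,B_t).
\end{equation}
Note that $Q$ is nondecreasing in $\alpha$ and nonincreasing in $B$.

\subsection{Proofs of Theorems~\ref{th1} and~\ref{th2}}

Since $\alpha_t\to0$, a suitable $t_0$ exists and $Q(\alpha_t,B_t)$ is bounded. As $\sum_t\alpha_t^2<\infty$, the right side of~\eqref{sum} is bounded in $T$. Together with $\sum_t\alpha_t=\infty$, this proves Theorem~\ref{th1}. For Theorem~\ref{th2}, take $t_0=1$ and divide by $A_T\ge\alpha_0\int_1^{T+1}(\beta+s)^{-p}\,\mathrm ds$. \qed

\subsection{Proof of Theorem~\ref{th3}}

Inequality~\eqref{smooth} with $\eta=-\grad F(x)/L_g$ gives $\|\grad F(x)\|^2\le2L_g(F(x)-F(x^*))$ on $\W$. So the second claim follows from the first. Comparing with the RPL condition, either $F=F(x^*)$ on $\W$, and there is nothing to prove, or $\mu\le L_g$, and so $\mu h_t\le1$.

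The first claim holds at $t=1$ by the choice of $\nu$. Suppose it holds at $t$, and put $n=\gamma+t$ and $\kappa=\beta\mu\varpi K$. Then $\mu h_t=\kappa/n$, and~\eqref{rec} gives
\[
\Delta_{t+1}\le\Big(1-\frac\kappa n\Big)\frac\nu n+\frac{(\kappa-1)\nu}{n^2}=\frac{(n-1)\nu}{n^2}\le\frac{\nu}{n+1}.
\]
This completes the induction. \qed

\subsection{Proof of Theorem~\ref{th4}}

Item~1 is~\eqref{sum} with $t_0=1$, divided by $\alpha T$. For Item~2, put $\lambda=\sqrt{L_g\Theta V/T}$, so that $\Theta/(hT)=L_ghV=\lambda$. The first threshold on $T$ is equivalent to $hL_g\le1$, and the second to $cJ^2\alpha^2/3\le\lambda$. The bound in Item~1 is then $2\lambda+cJ^2\alpha^2/3+\lambda\le4\lambda$. \qed

\subsection{Proof of Theorem~\ref{th5}}

Let $b=\alpha Q(\alpha,B_{\rm low})/\mu$. By~\eqref{rec}, $\Delta_{t+1}-b\le(1-\mu h)(\Delta_t-b)$. Since $1-\mu h\ge0$, iterating gives $\Delta_T-b\le(1-\mu h)^{T-1}(\Theta-b)\le(1-\mu h)^{T-1}\Theta$. \qed

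\end{document}
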